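# Strata: The Memory–Regret Trade-off of Embedding Tables on Every ID Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems devote enormous amounts of memory to embedding tables. We determine what that memory buys in online convex training, separately for every stream of IDs. Let $P_k$ be the least cost of relearning evicted rows when at most $k$ rows can be retained, and set

$$\Psi(K)=\sup_{k\ge0}\;P_k\,2^{-K/(k+1)}.$$

For rows of dimension $d$, every learner with $Kd/8$ bits has worst-case regret $\Omega(\Psi(K))$. This holds however it encodes its state, and even if it knows the stream in advance. Our online algorithm, Strata, has regret $O(\Psi(K))$ with $O(Kd\log\log A)$ bits plus keys and counters, where $A$ is the total number of ID occurrences. The constants are universal, and the $\log\log A$ factor cannot be removed from this characterization. The same law covers asynchronous training once the lookups in each staleness window are merged. For Zipf streams, we obtain a scaling law that is tight up to constants in both regret and memory.

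## 1 Introduction

Almost all parameters of a large recommender are embeddings of categorical IDs. The Persia system of Lian et al. [1] trains up to 100 trillion of them. It updates the embeddings asynchronously and keeps them, with their optimizer states, in a least-recently-used (LRU) cache. Its analysis addresses staleness and assumes that every row remains available at full precision. The premise of the whole system, that more capacity yields a better model, rests on experience.

***Challenges.*** A learner that runs short of memory has many options. It can evict rows, lower their precision, hash several IDs to one row, or keep a sketch of the table. Comparing these options is difficult for two reasons.

(1) An evicted row must be learned again. The damage depends on the order of the lookups, so ID frequencies do not determine it.

(2) Memory need not be divided among rows. A coded state can reveal nothing about one row now, yet determine that row after others have been relearned.

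This leads to two questions.

> *Q1. On a given stream of IDs, how well can any learner do with M bits?*
>
> *Q2. Can one online algorithm achieve this on every stream?*

***Contributions.*** Our **first contribution** is a lower bound for every stream and every memory-bounded learner (Theorem 1(a)). It depends on the stream through a single paging curve.

Our **second contribution** is Strata, which matches that regret up to a universal constant (Theorem 1(b)). Strata holds many rows at low precision and places successively smaller, more precise gradient buffers in front of them. Its embedding storage exceeds the budget of the lower bound by a factor $O(\log\log A)$. On some streams, every learner needs this factor to reach regret $O(\Psi(K))$ (Theorem 2).

Our **third contribution** extends the characterization to stale feedback (Theorem 3). We also derive a capacity scaling law and show that LRU can be arbitrarily far from optimal.

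Earlier guarantees for sparse learning keep all observed features [2, 7, 8] or analyze a particular compression scheme [3]. To our knowledge, this is the first comparison with all memory-bounded learners that holds stream by stream.

***Overview.*** Section 2 defines the problem. Sections 3 and 4 describe Strata and its storage. Section 5 states the theorems, and Section 6 applies them. Sections 7 and 8 discuss related work and conclude. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Problem Formalization

There are $N$ IDs, each with a row in $[-1,1]^d$. Norms and gradients of rows refer to the normalized inner product $\langle x,y\rangle=d^{-1}\sum_jx_jy_j$.

A *trace* is an array of nonnegative integers $a_{t,i}$, for steps $1\le t\le T$. The entry $a_{t,i}$ is the multiplicity of ID $i$ in batch $t$. A pair $(t,i)$ with $a_{t,i}>0$ is a *lookup* of weight $a_{t,i}$. We write $A=\sum_{t,i}a_{t,i}$ and assume $A\ge4$.

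At step $t$, the learner sees the lookups and returns a row $w_{t,i}$ for each. It then receives a loss function $\ell_t$ of these rows. Its regret is measured against a table with no memory limit:

$$\mathbb E\sum_t\ell_t(w_t)-\min_{u\in([-1,1]^d)^N}\sum_t\ell_t(u).$$

An *$M$-bit learner* carries at most $M$ bits from one step to the next. Its computation within a step is unrestricted. It also has free access to the clock and to a persistent random string.

### 2.2 Anatomy of a Bounded Table

A *schedule of capacity $k$* retains a set $C_t$ of at most $k$ IDs after each step $t$. It partitions the lookups of each ID into *episodes*. Consecutive lookups of $i$ at times $t<t'$ share an episode exactly when $i\in C_s$ for all $t\le s<t'$.

For a set $E$ of lookups, let $\|a\|_E=(\sum_{(t,i)\in E}a_{t,i}^2)^{1/2}$. Training a row from scratch during $E$ incurs regret $O(\|a\|_E)$ [7]. We therefore define the *cost* of a schedule as $\sum_E\|a\|_E$, summed over its episodes.

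The *paging curve* $P_k$ is the minimum cost of a schedule of capacity $k$. It is nonincreasing, with $P_0=A$ and $P_k\ge1$. Our central quantity is

$$\Psi(K)=\sup_{k\ge0}P_k\,2^{-K/(k+1)}\ \ge1. \tag{1}$$

Informally, a learner either concentrates on $k$ rows and pays $P_k$, or spreads its bits over more rows and loses precision.

## 3 Tiered Training Algorithm

### 3.1 Why Tiers?

Rounding a row after every update creates an error proportional to its traffic. A precise buffer helps because gradients of opposite signs cancel before they are rounded. Gradients that agree still fill the buffer and force frequent rounding.

Strata handles this case by letting the buffer contribute to the prediction. A buffer that fills up has been predicting in the right direction, and the resulting gain pays for rounding its contents. Only starting, resizing and ending a buffer's use leave a net charge.

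### 3.2 Choosing the Retained Rows

We use a credit-and-rent rule modeled on Young's Landlord [9] and the Misra–Gries summary [10]. Credits grow like an AdaGrad accumulator.

**Algorithm 1: Credit rule with capacity $k$ and resolution $\eta$.** All credits $c_i$ start at zero. At step $t$:

1. For each lookup, replace $c_i$ by $\sqrt{c_i^2+a_{t,i}^2}$, rounded up to a multiple of $\eta$. There is no rounding if $\eta=0$.
2. Let the *rent* $\delta_t$ be the $(k+1)$-st largest credit, or zero if fewer than $k+1$ credits are positive.
3. Replace every $c_i$ by $\max\{c_i-\delta_t,0\}$. Retain the IDs with positive credit.

### 3.3 Updating the Retained Rows

Set $\varepsilon_m=4^{1-2^m}$, and let $S\ge1$ be the least integer with $\varepsilon_SA\le1$. An upper bound on $A$ may be used in its place.

Strata has tiers $0,\dots,S$ and integer parameters $k_0,\dots,k_{S-1}\ge0$, with $k_S=0$. Tier $m$ runs its own copy of Algorithm 1 on the entire trace, with capacity $2k_m$ and $\eta=1/A$. Thus tier $S$ is scratch space that is emptied at every step.

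For each ID it holds, tier $m$ stores a counter $n_m$ and a vector $D_m\in\mathbb R^d$. Its *scale* $v_m$ is the least power of two that is at least $\sqrt{n_m}$. Define

$$Z_m=\sum_{j\ge m}D_j,\qquad \lambda_m=\frac{\varepsilon_m}{v_m},\qquad \widetilde w=\sum_m\lambda_mZ_m.$$

If the tier does not hold the ID, then $n_m,D_m,v_m,\lambda_m$ are zero.

The operation `flush(m)` acts on one coordinate. For $m\ge1$, it rounds $Z_m$ without bias to one of the two neighboring multiples of $\varepsilon_mv_{m-1}/2$, using fresh randomness. It adds the result to $D_{m-1}$ and sets $D_m,\dots,D_S$ to zero. If $Z_m=0$, nothing is added. The operation `flush(0)` sets all $D_m$ to zero.

**Algorithm 2: Strata.**

`get(i)`: return $w$, the coordinatewise clipping of $\widetilde w$ to $[-1,1]$.

`put(i,a,g)`, for a lookup of weight $a$ with gradient $g$:

1. Set $h=-g$, then set $h$ to zero in each coordinate where $g(\widetilde w-w)<0$.
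2. Compute the scales that result from adding $a^2$ to every $n_m$. Let $m^*$ be the first tier whose scale changes. Apply `flush(m*)` in all coordinates, then update the counters and scales.
3. Add $h$ to $D_S$.

After all `put` calls of a step, advance the credit rules. For each ID in storage, let $e\le S$ be the first tier whose rule does not retain it.

4. For $m=S,\dots,1$, apply `flush(m)` in each coordinate where $m\ge e$ or $|Z_m|>v_m$.
5. Clip $D_0$ to $[-2v_0,2v_0]^d$. Delete the ID from tiers $e,\dots,S$.

Line 1 is the coordinatewise form of Cutkosky's reduction for constrained learning [12].

## 4 Memory Management

Deletion always removes a suffix of the tiers, so $v_0\ge v_1\ge\dots\ge v_S$. A flush at tier $m$ sets every deeper $Z_j$ to zero. Consequently, at the end of a step every coordinate satisfies

$$|Z_m|\le v_m\quad(m\ge1),\qquad |D_m|\le2v_m\quad(m\ge0),\qquad |Z_0|\le3v_0. \tag{2}$$

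For $m<S$, each coordinate of $D_m$ is a multiple of $\varepsilon_{m+1}v_m/2$. It has at most $8/\varepsilon_{m+1}+1$ possible values and fits in $2^{m+2}+2$ bits. The first three tiers thus use 6, 10 and 18 bits per coordinate.

Credits are multiples of $1/A$ in $[0,A]$, and counters are integers at most $A^2$. The entire state therefore occupies at most

$$\sum_{m<S}2k_m\Big((2^{m+2}+2)d+O(\log(NA))\Big) \tag{3}$$

bits.

## 5 Theoretical Analysis

**Assumption 1.** The losses are fixed in advance and satisfy the following conditions.

- **Sparse access.** The loss $\ell_t$ depends only on the rows looked up at step $t$.
- **Convexity.** The loss $\ell_t$ is differentiable and jointly convex in these rows.
- **Bounded gradients.** For every $i$, $\|\nabla_i\ell_t\|\le a_{t,i}$.

Fix a trace. Let $R^*(M)$ be the infimum, over $M$-bit learners, of the worst-case regret under Assumption 1. These learners may be designed for that particular trace.

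**Remark 1.** The lower bound uses only quadratic losses. The upper bound controls $\mathbb E\sum_{t,i}\langle g_{t,i},w_{t,i}-u_i\rangle$ for arbitrary bounded gradients, including those passed back by a dense network. Convexity is needed only to turn this quantity into regret.

**Theorem 1.** *The following hold for every trace, every dimension $d$ and every integer $K\ge1$.*

*(a) If $M\le Kd/8$, then $R^*(M)\ge\Psi(K)/280$.*

*(b) With $k_m=\lfloor K/2^m\rfloor$ for $m<S$, Strata has regret at most $570\,\Psi(K)$ and uses*

$$O\big(Kd\log\log A+K\log(NA)\big)$$

*bits.*

When $d\ge\log_2(NA)$, the first memory term dominates. Hashing, sketching, coding and knowledge of future IDs can then save at most a factor $O(\log\log A)$ in memory over Strata, at comparable worst-case regret. The next theorem shows that this factor is needed in part (b).

**Theorem 2.** *For every even $L\ge2$, there are a trace with $\log_2\log_2A=L+O(1)$ and an integer $K$ such that, for every $d$ and every $M\le KdL/16$,*

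$$R^*(M)\ge\gamma_L\Psi(K),\qquad\text{where }\gamma_L\to\infty\text{ as }L\to\infty.$$

We next allow staleness $\tau$: the loss $\ell_t$ and its lookups are delivered at the end of step $t+\tau$. Divide time into windows of $\tau+1$ steps. The *merged trace* has one step per window, obtained by adding the weights of each ID in that window. Let $\Psi_\tau$ be (1) for the merged trace, and let $B$ bound the number of distinct IDs in a window.

**Theorem 3.** *With staleness $\tau$, every $M$-bit learner satisfying $M+Bd\le Kd/8$ has worst-case regret at least $\Psi_\tau(K)/280$. An online learner attains regret at most $1200\,\Psi_\tau(K)$ with the memory of Theorem 1(b), up to a factor of two, plus $O(B(d\log(Ad)+\log N))$ bits.*

Thus, when the table is much larger than the data in flight, one quantity accounts for both capacity and staleness.

For comparison with [1], suppose that steps are independent and that ID $i$ has a unit lookup with probability $p_i\le\alpha$. Its squared merged weights have expected sum at most $Tp_i(1+\tau p_i)$. By Jensen's inequality, the expected paging cost with unlimited capacity is at most $\sqrt{1+\alpha\tau}\sum_i\sqrt{Tp_i}$. The product $\alpha\tau$ in Persia's analysis therefore also appears in our large-memory limit.

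## 6 Case Studies

### 6.1 The Value of Capacity

**Corollary 1.** *Suppose that each step has one unit lookup, drawn independently from $p_i\propto i^{-\beta}$ on $N\ge T$ IDs, where $1<\beta<2$. If $M\ge d\ge\log_2(NT)$, then*

$$\mathbb E\,R^*(M)=\Theta_\beta\!\left(T(M/d)^{1-\beta}+T^{1/\beta}\right).$$

*The upper bound is attained online.*

Additional capacity therefore reduces regret polynomially until the table has about $T^{1/\beta}$ rows. The proof uses Strata with $k_m=\lfloor K/4^m\rfloor$. By (3), this configuration has room for $2K$ IDs and uses fewer than 11 bits per parameter of that capacity, apart from keys and counters. This figure does not grow with the length of training.

### 6.2 The Cost of LRU

Consider $n$ rounds. Each consists of $n$ unit lookups of one ID, followed by one lookup of each of $k$ other IDs. An LRU table with $k$ rows evicts the first ID in every round.

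**Corollary 2.** *Suppose that a learner's row for an ID depends only on feedback for that ID since its last admission to this LRU table. Its worst-case regret on this trace is at least $n^{3/2}/35$, regardless of optimizer or precision. Strata attains regret $O(nk)$ while retaining at most two IDs per tier.*

## 7 Related Work

### 7.1 Embedding Storage

Feature hashing [5], AdaEmbed [4] and CAFE [3] reduce table size by sharing or reallocating rows. CAFE proves guarantees for detecting important features and bounds convergence in terms of compression error.

Golovin et al. [2] are closest on the learning side. They prove regret bounds with randomized rounding and frequency-dependent precision, while retaining all features. Yang et al. [6] are closest in architecture, placing a high-precision cache in front of a low-precision table. Strata builds on both ideas. Its new ingredient is the buffer's contribution to the prediction, which pays for rounding.

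Comparing caches of different sizes goes back to Sleator and Tarjan [11]. Our use of rent follows Young [9]. Here the rent also determines a hard distribution of losses, and so yields a lower bound for learners that do not store rows at all.

### 7.2 Learning with Limited Resources

Duchi, Jordan and McMahan [8] establish minimax rates for sparse data without a memory limit. Stich, Mohtashami and Jaggi [19] study the interaction of sparsity and delay. Our upper bound for stale feedback uses the interleaving idea of Weinberger and Ordentlich [13].

Memory lower bounds are known for estimation [15, 16], prediction with experts [17] and convex optimization [18]. They concern worst-case problem families, whereas our bound applies to each prescribed access pattern. Coding can improve substantially on uncoded storage in other caching models [14]. Lemma 3 limits its benefit in ours.

## 8 Conclusion

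The paging curve of an ID stream determines its minimax regret, up to constants in regret and a doubly logarithmic factor in memory. Strata attains this trade-off online, and the characterization extends to stale feedback.

The results are worst-case over convex losses. They do not exclude savings from correlations between embeddings, and they do not assert convergence of a nonconvex network. It remains open whether an online learner can be within constant factors of optimal in both resources on every trace. By Theorem 2, a proof would need a finer benchmark than $\Psi$.

## References

[1] X. Lian et al. Persia: An open, hybrid system scaling deep learning-based recommenders up to 100 trillion parameters. arXiv:2111.05897, 2021.

[2] D. Golovin, D. Sculley, H. B. McMahan, M. Young. Large-scale learning with less RAM via randomization. ICML, 2013.

[3] H. Zhang et al. CAFE: Towards compact, adaptive, and fast embedding for large-scale recommendation models. SIGMOD, 2024.

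[4] F. Lai et al. AdaEmbed: Adaptive embedding for large-scale recommendation models. OSDI, 2023.

[5] K. Weinberger et al. Feature hashing for large scale multitask learning. ICML, 2009.

[6] J. A. Yang et al. Mixed-precision embedding using a cache. arXiv:2010.11305, 2020.

[7] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

[8] J. Duchi, M. Jordan, H. B. McMahan. Estimation, optimization, and parallelism when data is sparse. NIPS, 2013.

[9] N. Young. On-line file caching. Algorithmica, 2002.

[10] J. Misra, D. Gries. Finding repeated elements. Science of Computer Programming, 1982.

[11] D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. CACM, 1985.

[12] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.

[13] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Inf. Theory, 2002.

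[14] M. Maddah-Ali, U. Niesen. Fundamental limits of caching. IEEE Trans. Inf. Theory, 2014.

[15] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS, 2014.

[16] J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. COLT, 2015.

[17] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.

[18] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[19] S. Stich, A. Mohtashami, M. Jaggi. Critical parameters for scalable distributed learning with large batches and asynchronous updates. AISTATS, 2021.

## Appendix

### A. The Credit Rule

Call an increase of credit in line 1 of Algorithm 1 a *gain*. Let $Y$ be the sum of all gains, and let $\rho(s,t)=\delta_s+\dots+\delta_{t-1}$.

**Lemma 1.** *For capacity $k$ and $\eta\in\{0,1/A\}$:*

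1. *$(k+1)\sum_t\delta_t\le Y$.*
2. *If $E$ consists of consecutive lookups of one ID, the first at time $s$ and the last at time $t$, their gains total at most $\|a\|_E+\rho(s,t)+\eta|E|$.*
3. *The rule's schedule has cost at most $Y$.*
4. *If $k=2k'$, then $Y\le4P_{k'}$.*

*Proof.* (1) Step $t$ removes at least $(k+1)\delta_t$ credit.

(2) Let $c$ be the credit just before $E$. The map $x\mapsto\sqrt{x^2+a^2}$ is increasing and 1-Lipschitz on $x\ge0$. Hence the credit just after the last gain is at most

$$\sqrt{c^2+\|a\|_E^2}+\eta|E|\le c+\|a\|_E+\eta|E|.$$

The gains equal the net change in credit plus the rent paid in between. That rent is at most $\rho(s,t)$.

(3) An episode begins with zero credit. If its gains so far total $G$, its current credit is at most $G$. Since $\sqrt{x^2+a^2}-x$ decreases in $x$, a lookup of weight $a$ raises the total to at least $\sqrt{G^2+a^2}$. By induction, the gains of an episode $E$ are at least $\|a\|_E$.

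(4) Sum part (2) over the episodes of an optimal schedule of capacity $k'$. Each rent is counted at most $k'$ times, and there are at most $A$ lookups. By part (1),

$$Y\le P_{k'}+k'\sum_t\delta_t+1\le2P_{k'}+Y/2.\qquad\square$$

### B. The Upper Bound

**Lemma 2.** *Let $\|g_{t,i}\|\le a_{t,i}$, where the gradients may depend on the past and on the current predictions. For every fixed table $u$, Strata satisfies*

$$\mathbb E\sum_{t,i}\langle g_{t,i},w_{t,i}-u_i\rangle\le160\sum_{m<S}\varepsilon_mP_{k_m}+40.$$

*Proof.* Fix one coordinate of one ID, and use the notation of Algorithm 2 for scalars. Define

$$\Phi=\frac{(Z_0-uv_0)^2}{2v_0}+\sum_{m\ge1}\frac{\lambda_mZ_m^2}{2},$$

where absent tiers contribute zero. This potential is nonnegative and starts at zero. We repeatedly use $\sum_{j\ge m}\varepsilon_j\le2\varepsilon_m$.

*Flushes.* Consider `flush(m)` with $m\ge1$. Its rounding error $\xi$ has conditional mean zero. Rounding $z$ on a grid of spacing $q$ containing zero has variance at most $q|z|$, so

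$$\mathbb E\xi^2\le\varepsilon_mv_{m-1}|Z_m|/2.$$

The flush adds $\xi$ to each $Z_j$ with $j<m$ and sets the remaining $Z_j$ to zero. Since $\sum_{j<m}\lambda_j\le2/v_{m-1}$, its conditional expected effect is

$$\mathbb E\Delta\Phi\le\frac{\varepsilon_m|Z_m|}{2}\left(1-\frac{|Z_m|}{v_m}\right). \tag{4}$$

This is nonpositive if $|Z_m|>v_m$, and it is always at most $\varepsilon_mv_m/8$. Flushing an absent tier has no effect.

*Other changes of state.* In line 2, changing the scales after a flush with $m^*\ge1$ leaves $\Phi$ unchanged. If $m^*=0$, the flush and resizing together increase $\Phi$ by at most half the new $v_0$.

Clipping in line 5 cannot increase $\Phi$. Indeed, if $D_0$ is lowered to $2v_0$, then $Z_0$ remains at least $v_0\ge uv_0$. The negative case is symmetric. Deletion cannot increase $\Phi$ either.

*Gradients.* Line 1 ensures

$$g(w-u)\le h(u-\widetilde w).$$

If $g(\widetilde w-w)\ge0$, this follows by expanding the left side. Otherwise $h=0$, and $w$ is the endpoint minimizing $gw$ on $[-1,1]$.

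Let $\widetilde w'$ be the value of $\widetilde w$ after line 2. In conditional expectation, that line removes the terms $\lambda_mZ_m$ with $m\ge m^*$ and preserves the others. By (2),

$$\mathbb E[h(\widetilde w'-\widetilde w)]\le4\varepsilon_{m^*}|h|. \tag{5}$$

Line 3 adds $h$ to every $Z_m$. Its change in potential therefore satisfies

$$h(u-\widetilde w')=-\Delta\Phi+\frac{h^2}{2}\sum_m\lambda_m. \tag{6}$$

Since $\Phi$ starts at zero and ends nonnegative, the terms $-\Delta\Phi$ in (6) sum to at most the total change of $\Phi$ caused by the other lines.

*Summation.* A *stay* at tier $m$ is a maximal run of lookups of an ID between deletions from that tier. A *phase* is a maximal part of a stay with constant scale $v_m$. Stays and phases depend only on the trace.

Average over coordinates, and note that the average of $|h|$ is at most $\|h\|\le a$. Each phase receives the following charges.

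- Its first lookup costs at most $4\varepsilon_mv_m$ through (5).
- Its quadratic terms in (6) cost at most $\varepsilon_mv_m/2$, because its squared weights sum to at most $v_m^2$.
- If $m\ge1$, the flush that ends it costs at most $\varepsilon_mv_m/8$. If $m=0$, its initialization costs at most $v_0/2$.

All remaining flushes have $|Z_m|>v_m$ and need no charge. Each phase thus costs at most $5\varepsilon_mv_m$. The scales in a stay $E$ are distinct powers of two below $2\|a\|_E$, so they sum to at most $4\|a\|_E$.

Let $Q_j$ be the cost of the credit rule at tier $j$. The stays at tier $m$ form the common refinement of the episodes of rules $0,\dots,m$. Each stay is an initial segment of one such episode, and no episode is used twice. Their norms therefore sum to at most $\sum_{j\le m}Q_j$. The total charge is at most

$$20\sum_m\varepsilon_m\sum_{j\le m}Q_j\le40\sum_j\varepsilon_jQ_j.$$

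Lemma 1 gives $Q_j\le4P_{k_j}$ for $j<S$. Finally, $\varepsilon_SQ_S\le\varepsilon_SA\le1$. $\square$

**Proof of Theorem 1(b).** Since $k_m+1>K/2^m$, definition (1) gives $P_{k_m}\le2^{2^m}\Psi(K)$. Convexity and Lemma 2 bound the regret by

$$640\,\Psi(K)\sum_{m\ge0}2^{-2^m}+40\le570\,\Psi(K),$$

because the series is below $0.82$ and $\Psi(K)\ge1$. The memory bound follows from (3) and $S=O(\log\log A)$. $\square$

### C. The Lower Bound

Choose deterministic numbers $\mu_{t,i}\in[0,1]$, to be specified below. Draw the rows $\theta_i$ independently and uniformly from $[-1,1]^d$. Given these rows, draw $X_{t,i}\in\{-1,1\}^d$ for each lookup, with mean $\mu_{t,i}\theta_i$ and all signs independent. Set

$$\ell_t(w)=\sum_i\frac{a_{t,i}}2\left(\frac{\mu_{t,i}}2\|w_i\|^2-\langle X_{t,i},w_i\rangle\right). \tag{7}$$

Every realization satisfies Assumption 1. It suffices to bound the expected regret against $\theta$. The distribution does not depend on the learner, so we may fix the learner's random string.

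A lookup contributes expected regret

$$r_{t,i}=\frac{a_{t,i}\mu_{t,i}}4\,\mathbb E\|w_{t,i}-\theta_i\|^2\ge0.$$

We measure information in nats. The row $\theta_i$ has differential entropy $d\ln2$, and a Gaussian maximizes entropy at a given second moment. This gives Shannon's lower bound

$$I(\theta_i;w_{t,i})\ge d\ln2-\frac d2\ln\!\big(2\pi e\,\mathbb E\|w_{t,i}-\theta_i\|^2\big),$$

and hence

$$r_{t,i}\ge\frac{a_{t,i}\mu_{t,i}}{2\pi e}\exp\!\big(-2I(\theta_i;w_{t,i})/d\big). \tag{8}$$

Let $\sigma_s$ be the state after step $s$, with $\sigma_0$ constant. Let $X_{(s,t)}$ contain all observations, for all IDs, strictly between steps $s$ and $t$. For $0\le s<T$, define

$$J_{s,i}=\max_{s<t\le T}I(\theta_i;\sigma_s\mid X_{(s,t)}).$$

This includes information that becomes usable only after later observations of other rows.

**Lemma 3.** *For every $s$, $\sum_iJ_{s,i}\le M\ln2$. Moreover, for a lookup at time $t>s$,*

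$$I(\theta_i;w_{t,i})\le J_{s,i}+\frac d3\sum_{s<t'<t}\mu_{t',i}^2, \tag{9}$$

*where the sum is over lookups of $i$.*

*Proof.* Choose a maximizing time $t_i$ for each ID, and relabel the IDs so that $t_1\le t_2\le\cdots$. Let $U_i=(\theta_1,\dots,\theta_i,X_{(s,t_i)})$, with $U_0$ constant.

The pairs $(\theta_i,(X_{t,i})_t)$ are independent across IDs. The rows therefore remain independent given $X_{(s,t_i)}$, and

$$J_{s,i}\le I(\theta_i;\sigma_s\mid\theta_{<i},X_{(s,t_i)})\le I(U_i;\sigma_s)-I(U_{i-1};\sigma_s).$$

The second inequality is the chain rule, since $(\theta_{<i},X_{(s,t_i)})$ determines $U_{i-1}$. Summing gives at most $H(\sigma_s)\le M\ln2$.

The prediction $w_{t,i}$ is a function of $(\sigma_s,X_{(s,t)})$. Thus

$$I(\theta_i;w_{t,i})\le J_{s,i}+I(\theta_i;X_{(s,t)}).$$

Only observations of ID $i$ contribute to the last term. It is at most their expected conditional KL divergence from uniform signs. A sign with mean $z$ has divergence at most $z^2$ from a uniform sign, and each coordinate of $\theta_i$ has second moment $1/3$. This proves (9). $\square$

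**Proof of Theorem 1(a).** Fix $k\ge0$. Run Algorithm 1 with capacity $k$ and $\eta=0$ to obtain $Y$ and the rents. These depend only on the trace.

*Blocks.* Fix an ID $i$ with lookups at $t_1<\dots<t_n$. Write $\|a\|_{[l,r]}$ for the norm of its lookups numbered $l,\dots,r$. Set $t_0=0$ and $\rho(0,t)=\infty$ for $t>0$.

Starting with $r=n$, let $l\le r$ be the largest index such that

$$\rho(t_{l-1},t_r)\ge\|a\|_{[l,r]}.$$

The index $l=1$ always qualifies. Declare $[l,r]$ a block $b$, set $V_b=\|a\|_{[l,r]}$, and continue with $r=l-1$ until no lookups remain. In block $b$, use $\mu_{t_j,i}=a_{t_j,i}/V_b$. The squares of these numbers sum to one.

Maximality of $l$ gives

$$\rho(t_j,t_r)\le\|a\|_{[j+1,r]}\qquad(l\le j\le r). \tag{10}$$

In particular, Lemma 1(2) bounds the gains in the block by $2V_b$. Summing over the blocks of all IDs and using Lemma 1(3),

$$W:=\sum_bV_b\ge Y/2\ge P_k/2. \tag{11}$$

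*Regret in one block.* Let $j^*$ be the largest index in the block with $\|a\|_{[j^*,r]}\ge V_b/2$. By (10), $\rho(t_{j^*},t_r)\le V_b/2$. Therefore

$$\rho(t_{l-1},t_{j^*})\ge V_b/2. \tag{12}$$

Define

$$x_b=\frac1d\min_{t_{l-1}\le s<t_{j^*}}J_{s,i}.$$

Apply (9) at a minimizing $s$. For $j^*\le j\le r$, all intervening lookups of $i$ belong to the block, so $I(\theta_i;w_{t_j,i})\le d(x_b+1/3)$. By (8), the block contributes at least

$$\frac{\|a\|_{[j^*,r]}^2}{2\pi e\,V_b}\,e^{-2/3}e^{-2x_b}\ge\frac{V_b}{140}e^{-2x_b}. \tag{13}$$

*Sharing the memory.* If $l=1$, then $x_b=0$ because $\sigma_0$ is constant. Otherwise, (12) gives

$$V_bx_b\le\frac2d\sum_{s=t_{l-1}}^{t_{j^*}-1}\delta_sJ_{s,i}.$$

For a fixed ID, these time ranges are disjoint. Lemma 3, Lemma 1(1) and (11) imply

$$\sum_bV_bx_b\le\frac{2M\ln2}{d}\sum_{s\ge1}\delta_s\le\frac{4WM\ln2}{(k+1)d}.$$

Sum (13) and apply Jensen's inequality with weights $V_b/W$. The expected regret is at least

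$$\frac W{140}\,2^{-8M/((k+1)d)}\ge\frac{P_k}{280}\,2^{-K/(k+1)}.$$

Taking the supremum over $k$ completes the proof. $\square$

### D. Tightness and Staleness

**Proof of Theorem 2.** Let $G=2^L$, $K=2G$ and $T=4^{2^L}$. For $m=1,\dots,L$, create a group of $2^{L-m}$ IDs. At every step, look up each ID of group $m$ with weight $2^{2^m}$. There are $G-1$ IDs, and $\log_2\log_2A=L+O(1)$.

Suppose that $2^{L-m}\le k+1<2^{L-m+1}$. A schedule of capacity $k$ can permanently retain all groups above $m$. These cost at most $G\sqrt T\,2^{2^L}=GT$, and the remaining groups cost at most $GT\,2^{2^m}$. Also, $K/(k+1)>2^m$. If instead $k+1\ge G$, all IDs can be retained at cost at most $GT$. It follows that $\Psi(K)\le2GT$.

Use (7) with every $\mu_{t,i}=1$. Fix a step $t$, and let $x_m$ be the average of $J_{t-1,i}/(d\ln2)$ over group $m$. Lemma 3 and $M\le KdL/16$ give

$$\sum_m2^{-m}x_m\le L/8.$$

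Hence some $m>L/2$ has $x_m\le2^m/4$. Apply (9) with $s=t-1$, then (8) and Jensen's inequality. The regret of this group at step $t$ is at least

$$\frac{2^{L-m}\,2^{2^m}\,4^{-x_m}}{2\pi e}\ge\frac{G}{2\pi e}\,2^{2^{m-1}-m}.$$

The exponent is nondecreasing in the integer $m\ge1$. Summing over steps proves the theorem with $\gamma_L=2^{2^{L/2}-L/2-1}/(4\pi e)$. $\square$

**Proof of Theorem 3.** For the lower bound, take a hard distribution from the proof of Theorem 1(a) for the merged trace. Split each row's loss among the steps of its window in proportion to $a_{t,i}$.

Predictions in window $j$ use no feedback from that window. They are determined by the state at the end of window $j-1$ and the signs of window $j-1$. These signs occupy at most $Bd$ bits. An undelayed learner on the merged trace can therefore simulate the delayed learner with $M+Bd$ bits.

For each ID, the simulator returns the weighted average of the simulated predictions in the window. By convexity, its loss is no larger. The bound proved for that distribution now applies.

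For the upper bound, run one copy of Strata on the odd windows and another on the even windows. A copy serves an entire window without changing its state. As the losses arrive, evaluate their gradients at that copy's unchanged rows and add them in a buffer. All of them arrive before the copy is needed again, and their sum is applied as one step of the merged trace.

Before adding a gradient, round its coordinates toward zero to multiples of $1/A$. This preserves the norm bounds and changes the total linearized regret by at most 2. The buffer fits in the stated space.

Deleting steps cannot increase $P_k$, since a schedule can be restricted to the remaining steps. By Lemma 2 and the proof of Theorem 1(b), each copy contributes at most $570\,\Psi_\tau(K)$. The total is at most $1140\,\Psi_\tau(K)+2\le1200\,\Psi_\tau(K)$. $\square$

### E. The Case Studies

**Proof of Corollary 1.** Constants in this proof depend on $\beta$. We first show that

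$$\mathbb EP_k=\Theta\big(T(k+1)^{1-\beta}+T^{1/\beta}\big). \tag{14}$$

Permanently retaining the $k$ most probable IDs has expected cost at most

$$\sum_i\min\{Tp_i,\sqrt{Tp_i}\}+T\sum_{i>k}p_i,$$

which gives the upper bound.

For the lower bound, every episode costs at least one. Thus $P_k$ is at least the number of distinct IDs, whose expectation is $\Omega(T^{1/\beta})$. This suffices unless $k+1$ is below a sufficiently small constant times $T^{1/\beta}$.

In that case, cut the trace into segments of length $\lceil1/p_{4(k+1)}\rceil\le T$. Each complete segment contains at least $2(k+1)$ distinct IDs in expectation. At most $k$ were retained when it began, and each of the others starts an episode. Summing over segments gives $\Omega(T(k+1)^{1-\beta})$ and proves (14).

Now apply Theorem 1(a) with $K=\lceil8M/d\rceil$. Since $\Psi(K)\ge P_K/2$, this proves the lower bound of the corollary.

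For the upper bound, use $k_m=\lfloor K/4^m\rfloor$. By (3), the memory is $O(Kd)$. Lemma 2 and (14) give regret $O(TK^{1-\beta}+T^{1/\beta})$, because $\sum_m\varepsilon_m4^{m(\beta-1)}$ converges. Take $K=\lfloor cM/d\rfloor$ for a sufficiently small constant $c$. If this is zero, always predicting zero suffices, since its regret is at most $T$. $\square$

**Proof of Corollary 2.** Use (7) for the first ID with $\mu=n^{-1/2}$, and use zero losses for the others. Each prediction for the first ID depends on fewer than $n$ observations. As in Lemma 3, it carries at most $d/3$ nats about that row. Summing (8) over its $n^2$ lookups gives regret at least

$$\frac{n^{3/2}e^{-2/3}}{2\pi e}\ge\frac{n^{3/2}}{35}.$$

Permanently retaining the first ID shows that $P_1\le n+nk$. Lemma 2 with $k_m=1$ for all $m<S$ gives regret $O(nk)$ for Strata. $\square$
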